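\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cor}{cor}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sps}[1]{^{(#1)}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\psCE}{\mathrm{psCE}}

\title{On Auditing Multi-Class Calibration with Random Subsets}
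\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a predictor outputs distributions over $k$ labels and has projected smooth calibration error above $\alpha$. Gopalan, Hu and Rothblum proved that a witness to this miscalibration can be found in time $k^{O(1/\alpha)}$. Their proof combines Jackson's theorem, bounds on polynomial coefficients and kernel norms, and concentration in a reproducing kernel Hilbert space.

We give a short proof of their theorem, for its full range of parameters, that invokes none of these results. The witness is a sign vector times the product of the predicted probabilities of $O(1/\alpha)$ \emph{uniformly random} sets of labels. The auditor tries many such products and keeps the best. The analysis uses Cauchy's estimate for Taylor coefficients, the Cauchy--Schwarz inequality and Hoeffding's inequality. Separately, we show that the exponent $1/\alpha$ is optimal under the hardness assumption of the original paper.
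\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor is calibrated if its probabilities can be taken at face value. With $k$ labels, a prediction is a point $\bv$ of the probability simplex $\Delta_k$, the outcome is a one-hot vector $\y$, and perfect calibration means $\E[\y\mid\bv]=\bv$. Testing this condition takes exponentially many samples in $k$ \cite{GHR24}, so one looks for relaxations that remain useful and can be checked efficiently.

\paragraph{Projected smooth calibration.}
Gopalan, Hu and Rothblum \cite{GHR24} proposed one such relaxation. It tests the coordinates of the residual $\y-\bv$ against Lipschitz functions of linear projections $\ip{\ba}{\bv}$. It implies that, for every set of labels, the predicted probability of that set is smoothly calibrated in the sense of \cite{KF08}. Their main theorem gives an \emph{auditor} for this notion: an algorithm that, whenever the error exceeds $\alpha$, finds a bounded function correlated with the residual. For fixed $\alpha$ it runs in time polynomial in $k$.

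Their proof has four steps. Jackson's theorem replaces each Lipschitz function by a polynomial. A lemma of Sherstov \cite{She13} bounds the coefficients of that polynomial. A lemma of Goel \emph{et al.}\ \cite{GKKT17} then bounds its norm in the Hilbert space of the multinomial kernel. Finally, a kernel algorithm estimates and normalizes $k$ elements of that space. The analysis of this algorithm takes a variance computation, McDiarmid's inequality and a perturbation lemma. This leads to the question we study:
\begin{center}
\emph{Can a witness to miscalibration be found simply by guessing it?}
\end{center}

\subsection{Our Contributions}

We show that it can, up to $k$ signs that are read off the data.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Suppose the projected smooth calibration error, over projections with $\|\ba\|_2^2\le m$, exceeds $\alpha$. Then a witness of the form
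\[
\bv\ \mapsto\ \ip{\ind{S_1}}{\bv}\cdots\ip{\ind{S_d}}{\bv}\,\bsig,
\qquad \bsig\in\{\pm1\}^k,\quad d=O(1/\alpha),
\]
can be found from $k\,m^{O(1/\alpha)}$ samples by trying $m^{O(1/\alpha)}$ uniformly random choices of $S_1,\dots,S_d\subseteq[k]$.
\end{theorem}

This recovers \cite[Theorem 7.1]{GHR24} in full, including the fact that the guaranteed correlation of the witness depends on $m$ and $\alpha$ but not on $k$. We keep the idea of \cite{GHR24} of passing through polynomials of degree $O(1/\alpha)$. The proof becomes simpler in two places.

\paragraph{No kernels.}
Every test function is close to a weighted average of the products above. One application of Cauchy--Schwarz then shows that a \emph{single} random product works for all $k$ coordinates together. It remains to select the best of finitely many bounded functions, which takes only a union bound. This replaces the last two steps of the original proof. The witness is simpler too: it is described by $O(k/\alpha)$ bits, whereas the kernel witness is a sum over the whole sample.

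\paragraph{No imported approximation theory.}
We smooth a Lipschitz function into an entire function and truncate its Taylor series. The same Cauchy estimate bounds both the truncation error and the coefficients. This replaces the first two steps by one lemma, which we prove in full.

\paragraph{The exponent is optimal.}
Under a random XOR assumption, \cite{GHR24} rule out running time $k^{O(\log^{0.99}(1/\alpha))}$, and they ask for the correct exponent. A short reduction, independent of the main proof, shows that it is $\Theta(1/\alpha)$ under the same assumption (Theorem~\ref{thm:lower}).

\subsection{Further Discussion of Related Work}

The closest work is \cite{GHR24}, whose method builds on the kernel learners of \cite{SSS11,GKKT17}. We know of no other proof of their theorem. Recent work of Gao \emph{et al.}\ \cite{Gao26} uses their kernel auditor as a black box. The earlier low-degree auditor of Gopalan, Kim, Singhal and Zhao \cite{GKSZ22} enumerates all monomials of degree $d$, and so pays $k^d$ even when $m$ is small.

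Replacing a kernel by random features, and writing a target as a weighted average of those features, are ideas of Rahimi and Recht \cite{RR07,RR08}. Our products are a shifted, fixed-degree variant of the features of Kar and Karnick \cite{KK12}, who multiply projections onto random sign vectors. The identity behind Lemma~\ref{lem:mixture} is the one they use. In binary calibration, B{\l}asiok \emph{et al.}\ \cite{BGHN23} used random features to estimate the Laplace kernel calibration error. What we add is the direct argument that one such feature, with signs attached, is already a multi-class witness, with no loss in $k$ (Lemma~\ref{lem:detect}).

We claim no novelty for Lemma~\ref{lem:poly}, which is Jackson's theorem \cite{Jac30} with a coefficient bound. Its proof uses the real-line version of Jackson's kernel and the classical method, going back to Bernstein, of approximating by entire functions of exponential type (see \cite{Ach56}).

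The lower bound follows the scheme of \cite{DLS14,Dan16} for turning learners into refutation algorithms, and it encodes a binary label in two classes as in \cite{GHR24}. It also uses the well-known fact that a parity is the cosine of a linear form, which Koehler and Wu \cite{KW25} use for a similar optimality argument in regression.

\subsection{Organization}

Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:audit} contains the entire proof of the main theorem. Section~\ref{sec:lower} proves the lower bound.

\section{Multi-Class Calibration and Auditing}
\label{sec:defs}

We write $\bv\sps\ell$ for the $\ell$-th coordinate of $\bv$, $\e_\ell$ for the $\ell$-th unit vector, and $\ind T$ for the indicator vector of $T\subseteq[k]$. Throughout, $\mD$ is a distribution of pairs $(\bv,\y)\in\Delta_k\times\{\e_1,\dots,\e_k\}$. Note that $\|\y-\bv\|_1\le2$ always holds. The \emph{correlation} of $w:\Delta_k\to[-1,1]^k$ is
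\[
\cor(w):=\E_{\mD}\big[\ip{\y-\bv}{w(\bv)}\big].
\]

\begin{definition}[Projected smooth calibration \cite{GHR24}]
Let $\Lip$ be the set of $1$-Lipschitz functions $\phi:\R\to[-1,1]$. Let $\mH_m$ consist of the functions $\bv\mapsto\phi(\ip{\ba}{\bv})$ on $\Delta_k$ with $\phi\in\Lip$, $\ba\in[-1,1]^k$ and $\|\ba\|_2^2\le m$. The $m$-projected smooth calibration error is
\[
\psCE_m(\mD):=\sup\big\{|\cor(w)| : w\sps1,\dots,w\sps k\in\mH_m\big\}.
\]
\end{definition}

\begin{definition}[Auditing \cite{GHR24}]
An $(\alpha,\beta)$ auditor for $m$-projected smooth calibration, with failure probability $\delta$, is a possibly randomized algorithm that receives i.i.d.\ samples from $\mD$ and outputs a \emph{witness} $w:\Delta_k\to[-1,1]^k$. Whenever $\psCE_m(\mD)>\alpha$, it must achieve $\cor(w)\ge\beta$ with probability at least $1-\delta$. The coordinates of the witness need not lie in $\mH_m$.
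\end{definition}

The \emph{$m$-subset} smooth calibration error takes the supremum only over $w(\bv)=\phi(\ip{\ind T}{\bv})\ind T$ with $\phi\in\Lip$ and $|T|\le m$. It is at most $\psCE_m$, so an auditor for the projected notion also audits the subset notion.

\section{Efficient Auditing from Random Subsets}
\label{sec:audit}

\begin{theorem}[{\cite[Theorem 7.1]{GHR24}}]
\label{thm:main}
Let $\alpha,\delta\in(0,1/2)$ and $m\in[2,k]$. Then $m$-projected smooth calibration, and therefore $m$-subset smooth calibration, has an $(\alpha,m^{-O(1/\alpha)})$ auditor with failure probability $\delta$. It uses $n=O(k\,m^{O(1/\alpha)}\log(1/\delta))$ samples and runs in time $\poly(n,k,1/\alpha)$.
\end{theorem}

We begin with the univariate approximation.

\begin{lemma}
\label{lem:poly}
For every $\phi\in\Lip$ and integer $d\ge1$, there is a real polynomial $p(x)=\sum_{j=0}^d c_jx^j$ with $|\phi-p|\le 50/d$ on $[-1,1]$ and $\sum_j|c_j|\le5\cdot2^d$.
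\end{lemma}

\begin{proof}
Let $\rho(z)=\kappa\,(\sin z/z)^4$, where $\kappa=3/(2\pi)<1$ makes this entire function a probability density on $\R$. For $z=x+iy$, both $\sin z$ and $\sin z/z=\int_0^1\cos(tz)\,dt$ have modulus at most $e^{|y|}$. Hence
\begin{equation}
\label{eq:rho}
|\rho(x+iy)|\le e^{4|y|}\min(1,x^{-4}).
\end{equation}
Put $\lambda=d/22$ and
\[
\psi(z):=\int_\R\phi(u/\lambda)\,\rho(\lambda z-u)\,du .
\]
By \eqref{eq:rho}, the integral converges locally uniformly, so $\psi$ is entire, and $|\psi(z)|\le3e^{4\lambda|z|}$. For real $x$ we have $\psi(x)=\int\phi(x-u/\lambda)\rho(u)\,du$. This is real, and
\[
|\psi(x)-\phi(x)|\le\frac1\lambda\int_\R|u|\min(1,u^{-4})\,du=\frac{44}{d}.
\]
Write $\psi(z)=\sum_{j\ge0}c_jz^j$. Since $4\lambda e\le d/2$, Cauchy's estimate on the circle $|z|=e$ gives $|c_j|\le3e^{d/2-j}$. Summing the geometric series,
\[
\sum_{j\le d}|c_j|\le5e^{d/2}\le5\cdot2^d
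\qquad\text{and}\qquad
\sum_{j>d}|c_j|\le3e^{-d/2}\le\frac6d .
\]
So we may take $p(x)=\sum_{j\le d}c_jx^j$.
\end{proof}

From now on, $S=(S_1,\dots,S_d)$ is a tuple of independent, uniformly random subsets of $[k]$. Define
\[
f_S(\bv):=\prod_{i=1}^d\ip{\ind{S_i}}{\bv}\in[0,1],
\qquad
\bmu_S:=\E_{\mD}\big[f_S(\bv)\,(\y-\bv)\big]\in\R^k .
\]
Every test function is close to a weighted average of the products $f_S$.

\begin{lemma}
\label{lem:mixture}
Let $m\ge1$ and $h\in\mH_m$. There is a real function $g(S)$ with $\E_S[g(S)^2]\le25(16m)^d$ such that
\[
\Big|h(\bv)-\E_S[g(S)f_S(\bv)]\Big|\le 50/d\qquad\text{for all }\bv\in\Delta_k .
\]
\end{lemma}

\begin{proof}
Write $h(\bv)=\phi(\ip\ba\bv)$, and take $p$ from Lemma~\ref{lem:poly}. The vectors $\bs_i:=2\cdot\ind{S_i}-\ind{[k]}$ are independent and uniform in $\{\pm1\}^k$, and $2\ip{\ind{S_i}}{\bv}=1+\ip{\bs_i}{\bv}$ on $\Delta_k$. As $\bs_i$ has mean zero and identity covariance,
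\[
\E\big[2\ip{\ind{S_i}}{\bv}\big]=1,\qquad
\E\big[2\ip{\ind{S_i}}{\bv}\ip{\bs_i}{\ba}\big]=\ip\ba\bv,\qquad
\E\big[\ip{\bs_i}{\ba}^2\big]=\|\ba\|_2^2\le m .
\]
Set
\[
g(S):=2^d\sum_{j=0}^d c_j\prod_{i=1}^{j}\ip{\bs_i}{\ba}.
\]
By independence, the first two identities give $\E_S[g(S)f_S(\bv)]=p(\ip\ba\bv)$. This is within $50/d$ of $h(\bv)$ because $|\ip\ba\bv|\le1$. The third identity and the triangle inequality in $L^2$ give $\E_S[g(S)^2]^{1/2}\le2^d\sum_j|c_j|m^{j/2}\le5(4\sqrt m)^d$.
\end{proof}

Now fix
\[
d:=\lceil200/\alpha\rceil,\qquad\beta:=\frac{\alpha^2}{800\,(16m)^d}.
\]
Since $m\ge2$, we have $1/\beta=m^{O(1/\alpha)}$. The next lemma says that a random product detects miscalibration.

\begin{lemma}
\label{lem:detect}
If $\psCE_m(\mD)>\alpha$, then $\E_S\|\bmu_S\|_1\ge4\beta$.
\end{lemma}

\begin{proof}
Take $w$ with coordinates in $\mH_m$ and $|\cor(w)|>\alpha$. Let $g_\ell$ be the function that Lemma~\ref{lem:mixture} gives for $w\sps\ell$. Replacing every $w\sps\ell$ by $\E_S[g_\ell(S)f_S]$ changes the correlation by at most $2\cdot50/d\le\alpha/2$. So, by Cauchy--Schwarz,
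\[
\frac{\alpha^2}4
\le\Big(\sum_\ell\E_S\big[g_\ell(S)\,\bmu_S\sps\ell\big]\Big)^2
\le\Big(\sum_\ell\E_S\big[g_\ell(S)^2\,|\bmu_S\sps\ell|\big]\Big)\cdot\E_S\|\bmu_S\|_1 .
\]
For every $S$ we have $|\bmu_S\sps\ell|\le\E_\mD|\y\sps\ell-\bv\sps\ell|$. These $k$ bounds do not depend on $S$, and they sum to at most $2$. Hence the first factor on the right is at most $50(16m)^d$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N:=\lceil2\beta^{-1}\ln(2/\delta)\rceil$ and $n:=\lceil8\beta^{-2}\ln(2^{k+2}N/\delta)\rceil$. Given samples $(\bv_1,\y_1),\dots,(\bv_n,\y_n)$, the auditor proceeds as follows.
\begin{enumerate}
\item Draw $N$ independent tuples $S$. For each, compute $\widehat\bmu_S:=\frac1n\sum_{i=1}^nf_S(\bv_i)(\y_i-\bv_i)$.
\item Choose the tuple with the largest $\|\widehat\bmu_S\|_1$. Return $f_S\,\bsig$, where $\bsig\in\{\pm1\}^k$ is the sign vector of $\widehat\bmu_S$. Ties and zeros are resolved arbitrarily.
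\end{enumerate}
Call $f_S\,\bsig$ a \emph{candidate} if $S$ was drawn and $\bsig$ is any sign vector. A candidate maps $\Delta_k$ to $[-1,1]^k$, has correlation $\ip{\bsig}{\bmu_S}$, and has empirical correlation $\ip{\bsig}{\widehat\bmu_S}$. Thus the auditor returns a candidate of largest empirical correlation.

Suppose $\psCE_m(\mD)>\alpha$. Since $\|\bmu_S\|_1\le2$, Lemma~\ref{lem:detect} gives $\Pr_S[\|\bmu_S\|_1\ge3\beta]\ge\beta/2$. So some candidate has correlation at least $3\beta$, except with probability $e^{-N\beta/2}\le\delta/2$.

There are at most $2^kN$ candidates, and they are independent of the sample. Each empirical correlation is an average of $n$ i.i.d.\ terms in $[-2,2]$. By Hoeffding's inequality, all are within $\beta$ of their means, except with probability $2^kN\cdot2e^{-n\beta^2/8}\le\delta/2$. If neither failure occurs, the output has empirical correlation at least $2\beta$, and so correlation at least $\beta$.

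Finally, $n\le m^{O(1/\alpha)}(k+\log(1/\delta))$, which is within the stated bound. Since $N\le n$, the running time is $O(Nndk)=O(n^2k/\alpha)$.
\end{proof}

\section{A Matching Computational Lower Bound}
\label{sec:lower}

For $m=k$ and constant $\delta$, the auditor above runs in time $k^{O(1/\alpha)}$. We show that this exponent cannot be improved beyond a constant factor, under an assumption on random XOR formulas.

A $t$-XOR instance on $q$ variables with values in $\{\pm1\}$ is a list of pairs $(C_i,b_i)$, $i\in[M]$. Here $C_i$ is a set of $t$ literals on distinct variables and $b_i\in\{\pm1\}$. An assignment satisfies $(C_i,b_i)$ if the literals in $C_i$ have product $b_i$. In a random instance, all $C_i$ and $b_i$ are uniform and independent. A \emph{refutation algorithm} with parameter $\eta$ must accept with probability at least $3/4$ if some assignment satisfies a $1-\eta$ fraction of the pairs. It must reject with probability at least $3/4$ on a $1-o(1)$ fraction of random instances. The following is the case $s=1$ of \cite[Assumption 8.5]{GHR24}, attributed there to \cite{Dan16}.

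\begin{assumption}
\label{ass:xor}
For some $\eta\in(0,1/2)$ and $\gamma>0$, no $\poly(M)$-time refutation algorithm with parameter $\eta$ works for all large $q$ when $t=\lfloor\log q\rfloor$ and $M=\lfloor q^{\gamma t}\rfloor$.
\end{assumption}

As is usual for improper learning, a time bound for an auditor also applies to evaluating its witness at a point.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:xor}, there is $c>0$ such that the following holds for every $C>0$, with $R:=k^{C+c/\alpha}$. No algorithm with running time $R$ and failure probability $1/4$ is an $(\alpha,1/R)$ auditor for $k$-projected smooth calibration for all large $k$ and all $\alpha\in(0,1/3)$.
\end{theorem}

\begin{proof}
Set $c=\gamma(1-2\eta)/52$, and suppose such an auditor exists. Given an instance, take $\alpha=(1-2\eta)/(13t)$. Use $k=2q+2$ labels: the $2q$ literals and two extra labels $+$ and $-$. Then $R=k^{C+\gamma t/4}=M^{1/4+o(1)}$.

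To sample from $\mD$, pick $i\in[M]$ uniformly and predict
\[
\bv_i:=\tfrac1{2t}\ind{C_i}+\tfrac14(\e_++\e_-).
\]
With probability $1/2$ the outcome is a uniform literal of $C_i$, and otherwise it is the extra label with the sign of $b_i$. Then $\E[\y-\bv\mid i]=b_i(\e_+-\e_-)/4$, so every $w$ satisfies
\begin{equation}
\label{eq:xor}
\cor(w)=\frac1{4M}\sum_{i=1}^Mb_i\big(w\sps+(\bv_i)-w\sps-(\bv_i)\big).
\end{equation}
We run the auditor on $\mD$, compute \eqref{eq:xor} for its witness, and accept if the result is at least $1/R$. Any witness value that is not produced within the time bound, or lies outside $[-1,1]$, is treated as $0$. This takes time $\poly(M)$.

Suppose an assignment satisfies a $1-\eta$ fraction of the pairs. Let $\ba\in\{0,1\}^k$ indicate the literals that it sets to $-1$, and let $\phi(x)=\cos(2\pi tx)/(2\pi t)$, which is in $\Lip$. If $C_i$ contains $j$ such literals, then $2\pi t\,\phi(\ip{\ba}{\bv_i})=(-1)^j$ is the product of the literals in $C_i$. Take $w\sps\pm(\bv)=\pm\phi(\ip\ba\bv)$, with all other coordinates zero. Then \eqref{eq:xor} gives $\psCE_k(\mD)\ge(1-2\eta)/(4\pi t)>\alpha$, so we accept with probability at least $3/4$.

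Now suppose the instance is random. Condition on all the sets $C_i$, on the at most $R$ sampled indices and their signs $b_i$, and on all remaining coins of the sampler and the auditor. This fixes the witness $w$, while the other signs stay uniform and independent. So \eqref{eq:xor} gives $\E|\cor(w)|\le(R+\sqrt M)/(2M)$. By Markov's inequality, we accept with probability at most $R(R+\sqrt M)/(2M)=o(1)$. Hence all but an $o(1)$ fraction of instances are rejected with probability at least $3/4$. This contradicts Assumption~\ref{ass:xor}.
\end{proof}

\end{document}
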